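# VARIATIONAL-HEMIVARIATIONAL INEQUALITIES FOR DIAGONAL DIFFUSION SYSTEMS WITH POINTWISE NONSMOOTH NONCONVEX CONSTRAINTS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study stationary and evolutionary variational-hemivariational inequalities in any dimension $n\ge2$, under the pointwise constraint that the unknown takes values in a compact set $K\subset\mathbb R^m$. The principal part is a scalar elliptic operator with symmetric Lipschitz coefficients, acting on each component. The lower order terms need not have a potential. If $K$ is star-shaped with respect to a ball, we obtain a locally Hölder continuous solution, with no smoothness or curvature assumption on $K$. In the stationary case the boundary value is the center of the ball. For the Laplacian, we also solve the evolution problem in the closure of any bounded Lipschitz domain, with a singular set of finite $n$-dimensional parabolic measure. The proofs rest on a Liouville theorem that excludes logarithmic concentration of energy in codimension two. A semipermeability model with several species is given as an application.

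**Keywords.** Clarke normal cone; Harmonic map heat flow; Hemivariational inequality; Penalization; Star-shaped set.

## 1. INTRODUCTION

Variational-hemivariational inequalities describe unilateral problems in which convex and nonconvex superpotentials act together. Naniewicz [2] showed that the admissible set may also be nonconvex, provided that it is star-shaped with respect to a ball; see also [3]. Evolution problems were treated in [4], and problems with both kinds of superpotentials by Migórski and Fengzhen [5] and by Chadli and Yao [1].

In these works the ball lies in a function space. This excludes the constraint
$$u(x)\in K\subset\mathbb R^m,$$
because for compact $K$ and $n\ge2$ the admissible set has empty interior in both $L^2$ and $H^1$. It is natural to ask whether the same geometric hypothesis, imposed on $K$ itself, still gives a solution.

When $\partial K$ is smooth, pointwise constraints belong to the theory of harmonic maps with obstacles; see [6, 7, 8, 9] for stationary problems and [10, 11, 12] for the heat flow. The estimates there depend on the curvature of the target. For singular targets, a substitute is an upper curvature bound in the metric sense [13, 14]. A star-shaped set need have neither property. It may have reentrant edges and cones at all scales, which is why Clarke's cones are used in [1]–[5].

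We answer the question affirmatively for diagonal diffusion operators with symmetric Lipschitz coefficients, in every dimension $n\ge2$ (Theorem 3.3). For the Laplacian, we also construct a partially regular heat flow into the closure of any bounded Lipschitz domain (Theorem 3.4). To our knowledge, these results are new even for the heat flow without lower order terms. Both follow from an interior Hölder estimate that uses only the direction of the penalty force, and no bound on its size or derivatives (Theorem 3.2).

The obstruction to such an estimate is a thin tube around a set of codimension two, near which the solution resembles a small multiple of the logarithm of the distance. Such a tube carries little energy, yet the solution changes by a fixed amount across many scales. We exclude it by a Liouville theorem (Theorem 3.1).

Several tools come from earlier work. Blow-up followed by a Liouville theorem is a standard route to uniform Hölder bounds; see [15]. We use Struwe's monotonicity formula [10], defect measures as in Lin [16], cone splitting as in [17], and a linearization in the spirit of Allard [18]. The idea of controlling radial energy by a Pohozaev identity centered on an approximating submanifold is due to Naber and Valtorta [19], for smooth targets. A related compactness theorem, for the stress $q\otimes q-\frac12|q|^2I$, appears in [20]. Here neither small-energy regularity nor a Bochner inequality is available beforehand.

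## 2. PRELIMINARIES

Throughout, $n\ge2$ and $z=(x,t)\in\mathbb R^{n+1}$. The operators $\nabla$, $\Delta$ and $\operatorname{div}$ act on $x$. The open balls $Q_r(z)$, the Hölder spaces $C^\alpha$ and the Hausdorff measure $\mathcal P^n$ refer to the distance
$$d(z,\tilde z)=\max\{|x-\tilde x|,|t-\tilde t|^{1/2}\}.$$
We write $Q_r=Q_r(0)$. Clarke's tangent cone, normal cone, generalized gradient and generalized directional derivative are denoted by $T_K$, $N_K$, $\partial j$ and $j^0$; see [21].

**Definition 2.1.** A closed set $K\subset\mathbb R^m$ is *star-shaped with respect to a ball* $\bar B$ if it contains every segment joining a point of $K$ to a point of $\bar B$. It is *epi-Lipschitz* if $T_K(y)$ has nonempty interior for every $y\in K$.

By a theorem of Rockafellar [22], $w\in\operatorname{int}T_K(y_0)$ if and only if, for some $\delta>0$,
$$y+\tau\tilde w\in K\quad\text{for all } y\in K\cap B_\delta(y_0),\ \tilde w\in B_\delta(w),\ 0\le\tau<\delta. \tag{2.1}$$
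Thus closures of Lipschitz domains, and sets that are star-shaped with respect to a ball, are epi-Lipschitz.

Let $K\subset B_R(0)$ be nonempty and compact. For $0<\varepsilon<1$, let $d_\varepsilon$ be the mollification of its distance function $d_K$ at radius $\varepsilon$. Our penalty is
$$F_\varepsilon=\varepsilon^{-1}(d_\varepsilon-\varepsilon)_+^2 .$$

**Lemma 2.1.**

(i) *$F_\varepsilon=0$ on $K$, $F_\varepsilon\ge\varepsilon^{-1}(d_K-2\varepsilon)_+^2$, and $\nabla F_\varepsilon(y)\cdot y\ge0$ for $|y|\ge R+1$.*

(ii) *If $w\in\operatorname{int}T_K(y_0)$, there are $\delta>0$ and a neighborhood of $y_0$ on which $\nabla F_\varepsilon\cdot w\le-\delta|\nabla F_\varepsilon|$ for all small $\varepsilon$.*

(iii) *If $K$ is star-shaped with respect to $\bar B_{\rho_0}(0)$ and $\varepsilon\le\rho_0/2$, then $\nabla F_\varepsilon(y)\cdot y\ge2F_\varepsilon(y)+\frac{\rho_0}2|\nabla F_\varepsilon(y)|$.*

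*Proof.* Part (i) follows from $|d_\varepsilon-d_K|\le\varepsilon$ and the fact that $\nabla d_K$ points away from a nearest point of $K$. Applying (2.1) at a nearest point gives $\nabla d_K\cdot\tilde w\le0$ a.e. near $y_0$, for all $\tilde w\in B_\delta(w)$. Mollification proves (ii).

In (iii), we have $d_K((1-\tau)y+\tau c)\le(1-\tau)d_K(y)$ for $|c|\le\rho_0$. Hence $\nabla d_K(y)\cdot(y-c)\ge d_K(y)$ a.e. The same inequality then holds for $d_\varepsilon$ when $|c|\le\rho_0/2$, and we optimize over $c$. $\square$

The next definition describes the blow-up limits of penalized solutions.

**Definition 2.2.** Let $\Lambda\ge1$ and $0<\alpha\le1/2$. A *$(\Lambda,\alpha)$-triple* consists of continuous maps $u:\mathbb R^{n+1}\to\mathbb R^m$ and $\phi:\mathbb R^{n+1}\to\mathbb R$ in $H^1_{\rm loc}(\mathbb R^{n+1})$, and a Radon measure $F\ge0$, with the following properties. Here $e=\frac12|\nabla u|^2dz+F$.

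(L1) $|\phi(z)-\phi(\tilde z)|\le\Lambda|u(z)-u(\tilde z)|$ for all $z,\tilde z$. Moreover, $\mu=\Delta u-u_t$ and $\lambda=\Delta\phi-\phi_t$ are Radon measures with $|\mu|\le\lambda$.

(L2) For every $X\in C_c^1(\mathbb R^{n+1};\mathbb R^n)$,
$$\int\operatorname{div}X\,de-\int\partial_iu\cdot\partial_ju\,\partial_jX_i\,dz=\int u_t\cdot(X\cdot\nabla u)\,dz .$$

(L3) $\partial_te+|u_t|^2\le\operatorname{div}(u_t\cdot\nabla u)$ in distributions.

(L4) $\sup_{z,r}r^{-n-2\alpha}e(Q_r(z))<\infty$.

If $w\in H^1_{\rm loc}$ is continuous and $\Delta w-w_t$ is a measure, mollification gives
$$\int\chi|\nabla w|^2+\int\chi\,w\cdot d(\Delta w-w_t)=\frac12\int|w|^2(\chi_t+\Delta\chi),\qquad\chi\in C_c^\infty. \tag{2.2}$$

Given a center $z_0=(x_0,t_0)$, put $s=t_0-t$. For $s>0$, set
$$G_{z_0}=(4\pi s)^{-n/2}\exp\Big(-\frac{|x-x_0|^2}{4s}\Big),\qquad Y_{z_0}u=(x-x_0)\cdot\nabla u-2s\,u_t .$$
The following is Struwe's formula [10] in our setting.

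**Lemma 2.2.** *For every triple and every center $z$, there is a nondecreasing right-continuous function $\theta(z,\cdot)$ such that, for $0<a<b$,*
$$\int_{a<s<b}sG_z\,de=\int_a^b\theta(z,\sqrt s)\,ds,$$
$$\int_{a^2<s<b^2}G_z\Big(\frac{|Y_zu|^2}{4s}\,dx\,dt+dF\Big)\le\theta(z,b)-\theta(z,a). \tag{2.3}$$

*Proof.* Testing (L3) with the square of a cutoff gives
$$\int_{Q_r(z)}|u_t|^2\le Cr^{-2}e(Q_{2r}(z)). \tag{2.4}$$
All the measures involved therefore have polynomial growth, and Gaussian test functions are admissible.

Take $z=0$. Test (L3) with $G$ and (L2) with $\nabla G$, multiplied by cutoffs in time. Use $\partial_sG=\Delta G$ and $\nabla^2G=\big(\frac{x\otimes x}{4s^2}-\frac{I}{2s}\big)G$. The result, in distributions in $s$, is
$$\frac d{ds}\Big(s\int_{\mathbb R^n}G\,e\Big)\ge\int_{\mathbb R^n}G\,F+s\int_{\mathbb R^n}\Big|u_t-\frac{x\cdot\nabla u}{2s}\Big|^2G .$$
This proves both assertions. $\square$

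In particular,
$$\theta(z,r)\log4\le\int_{r^2<s<4r^2}G_z\,de\le\theta(z,2r)\log4 , \tag{2.5}$$
so $\sup_{z,r}r^{-2\alpha}\theta(z,r)$ is finite. We call the triple *normalized* if this supremum is at most $1$. For $w=u$ or $w=\phi$, define
$$w_r(z_0)=\int_{\mathbb R^n}(wG_{z_0})(x,t_0-r^2)\,dx,\qquad p_r(z_0)=\int_{0<s<r^2}G_{z_0}\,d\lambda .$$

**Lemma 2.3.** *A normalized triple satisfies the following estimates, with $C=C(n,m,\Lambda)$ independent of $\alpha$.*

(i) *$e(B_r(x)\times J)\le Cr^{n-2+2\alpha}|J|$ for every interval $J$.*

(ii) *If $w=u$ or $w=\phi$, and $\bar w$ is its mean over $Q_r(z)$, then*
$$r^{-n-2}\int_{Q_{2r}(z)}|w-\bar w|^2+\sup_{Q_{2r}(z)}|w_r-\bar w|^2\le Cr^{2\alpha}.$$

(iii) *$p_r=\phi_r-\phi$, $|u-u_r|\le p_r$, and*
$$p_b(z)-p_a(z)\le C\big(\log\tfrac ba\big)^{1/2}\big(\theta(z,b)-\theta(z,a)\big)^{1/2}\qquad(a<b), \tag{2.6}$$
$$p_r(z)\le C\alpha^{-1/2}\theta(z,r)^{1/4}\qquad(r\le1). \tag{2.7}$$

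(iv) *$\int_{Q_r(z)}p_r\,d\lambda\le Cr^n$ for $r\le1$.*

*Proof.* (i) Divide $J$ into intervals of length at most $r^2$. On each of them, apply Lemma 2.2 with a center for which $r^2\le s\le2r^2$.

(ii) By (i), (2.4) and Poincaré's inequality, the mean of $|w-\bar w|^2$ over each time slice of $Q_r(z)$ is at most $Cr^{2\alpha}$. Apply this at the radii $2^ir$ and sum against the Gaussian.

(iii) For $z=0$,
$$\frac d{ds}\phi_{\sqrt s}(0)=\int_{\mathbb R^n}(\Delta\phi-\phi_t)G=\frac1{2s}\int_{\mathbb R^n}(Y\phi)\,G .$$
The first equality and its analogue for $u$ give the first two claims. The second equality, together with $|Y\phi|\le\Lambda|Yu|$, Cauchy–Schwarz and (2.3), gives (2.6).

Put $r_i=r\exp(-i/\alpha)$. Then $\theta(z,r_i)\le\min\{\theta(z,r),\exp(-2i)\}$. Summing (2.6) over the intervals $(r_{i+1},r_i)$ gives (2.7).

(iv) Let $\chi$ be a cutoff equal to $1$ on $Q_r(z)$ and supported in $Q_{2r}(z)$. By (ii), $\int\chi\,d\lambda\le Cr^n$. By (2.2), $\int\chi(\bar\phi-\phi)\,d\lambda\le Cr^n$. Finally, $0\le p_r\le C+\bar\phi-\phi$ on $Q_{2r}(z)$. $\square$

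Write $x=(x',x'')\in\mathbb R^{n-2}\times\mathbb R^2$ and $\nabla=(\nabla',\nabla'')$. When $n=2$, the primed variables are absent. Put
$$\Gamma_{z_0}=s^{-n/2}\exp\Big(-\frac{3|x-x_0|^2}{8s}\Big).$$

**Lemma 2.4.** *For every triple and $0<a<b$,*
$$\int_{a<s<b}|x''-x_0''|^2\Gamma_{z_0}\,de\le C\int_{a<s<b}\Gamma_{z_0}\Big[\big((s+|x-x_0|^2)|\nabla'u|^2+|Y_{z_0}u|^2\big)dz+s\,dF\Big].$$

*Proof.* Take $z_0=0$ and put $q=x''\cdot\nabla''u$. Use (L2) with $X=2s(0,x'')\Gamma$ and a cutoff in time. On the strip $a<s<b$ we obtain
$$\frac32\int|x''|^2\Gamma\,de=2\int s\Gamma\,(|\nabla'u|^2dz+2\,dF)+\int q\cdot\Big(Yu+\frac q2+\frac{x'\cdot\nabla'u}2\Big)\Gamma\,dz .$$
Since $\frac12|q|^2dz\le|x''|^2e$, Young's inequality completes the proof. $\square$

## 3. PROBLEM STATEMENT AND MAIN RESULTS

Let $\Omega\subset\mathbb R^n$ be a bounded Lipschitz domain and $0<T<\infty$. Put $\Omega_T=\Omega\times(0,T)$ and $V=H_0^1(\Omega;\mathbb R^m)$. Let $Au=-\operatorname{div}(a\nabla u)$ act on each component of $u$. We use the following hypotheses.

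[H$_a$] The matrix field $a:\Omega\to\mathbb R^{n\times n}$ is symmetric, Lipschitz and uniformly positive definite.

[H$_b$] The map $b(x,t,y,\xi)\in\mathbb R^m$ is Carathéodory. For every $R$ there is $M_R$ such that $|b(x,t,y,\xi)|\le M_R(1+|\xi|)$ when $|y|\le R$.

[H$_j$] The function $j:\mathbb R^m\to\mathbb R$ is locally Lipschitz, and $\psi:\mathbb R^m\to\mathbb R$ is convex.

[H$_K$] The set $K\subset\mathbb R^m$ is nonempty, compact and star-shaped with respect to $\bar B_{\rho_0}(0)$, for some $\rho_0>0$.

We seek a map $u$ with values in $K$, a bounded map $\zeta$, and an $\mathbb R^m$-valued Radon measure $\mu$ such that
$$\begin{cases}u_t+Au+\zeta+\mu=b(x,t,u,\nabla u)&\text{in }\mathcal D'(\Omega_T),\\ \zeta\in\partial j(u)+\partial\psi(u)&\text{a.e.},\\ d\mu/d|\mu|\in N_K(u)&|\mu|\text{-a.e.}\end{cases} \tag{3.1}$$
We require $u$ to be continuous outside a relatively closed $|\mu|$-null set, so that the last line has a meaning. Given $u_0\in H^1(\Omega;\mathbb R^m)$ with values in $K$, the initial and boundary conditions are
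$$u\in H^1(\Omega_T;\mathbb R^m),\qquad u-u_0\in L^\infty(0,T;V),\qquad u(0)=u_0. \tag{3.2}$$

The *stationary problem* is (3.1) on $\Omega$, with no dependence on $t$ and with $u\in V$. Its solutions satisfy the variational-hemivariational inequality
$$\langle Au,w\rangle+\int_\Omega j^0(u;w)\,dx+\int_\Omega\big(\psi(u+w)-\psi(u)\big)dx\ge\int_\Omega b(x,u,\nabla u)\cdot w\,dx \tag{3.3}$$
for every $w\in V$ with $w(x)\in T_K(u(x))$ quasi-everywhere. Indeed, $\mu\in V^*$, so it does not charge sets of zero capacity, and $\langle\mu,w\rangle=\int w\cdot d\mu\le0$ when $w$ is also bounded and compactly supported; see [23]. Multiplying by scalar cutoffs gives the general case. Thus (3.3) is the pointwise counterpart of the problem in [1].

We begin with the Liouville theorem.

**Theorem 3.1.** *There is $\alpha=\alpha(n,m,\Lambda)\in(0,1/2]$ such that every $(\Lambda,\alpha)$-triple has $e=0$.*

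*Proof.* Otherwise there are triples with $e\ne0$ and exponents $\alpha=\alpha_k\to0$. We pass to subsequences freely, and omit the index $k$ in the first two steps. After a translation, a parabolic dilation and multiplication by a constant,
$$\theta(z,r)\le r^{2\alpha}\quad\text{for all }z,r,\qquad\theta(0,1)\ge1-\alpha .$$
Positive constants $c,C$ are independent of $k$. The proof has six steps.

**Step 1.** We show that the energy density stays bounded below at many points, through a number of scales of order $1/\alpha$.

For fixed $R>1$ we have $\theta(0,R)-\theta(0,1)\le C_R\alpha$. By (2.3) and (2.6),
$$F(E)\le C_E\alpha,\qquad\lambda(E)\le C_E\sqrt\alpha\qquad\text{for compact }E\subset\{t<-1\}. \tag{3.4}$$

Subtract from $u$ its mean over $Q_1$. By Lemma 2.3 and (2.4), $u$ converges in $L^2_{\rm loc}$ to a map $w$ with $\int_{Q_r(z)}|\nabla w|^2\le Cr^n$ for all $z,r$. By (3.4), $w$ is caloric in $\{t<-1\}$. The mean value estimate on large backward cylinders shows that $w$ is constant there. We subtract this constant too.

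Since $\theta(0,r)\ge1/2$ for $r\ge1$, Lemma 2.3(i) provides $R_0$ with $e(B_{R_0}\times(-4,-3))\ge c$. Put $E_1=B_{R_0+1}\times(-5,-2)$. From (2.2), (3.4) and Lemma 2.3, we get for large $k$
$$c\le\int_{E_1}|u|\,d\lambda\le\int_{E_1}p_1\,d\lambda+C\sqrt\alpha .$$
We also have $p_1\le C\alpha^{-1/2}$ and $\lambda(E_1)\le C\sqrt\alpha$. Hence, for a small $c_1>0$, the set
$$Z=\{z\in E_1:p_1(z)\ge2c_1\alpha^{-1/2}\}$$
satisfies $\lambda(Z)\ge c\sqrt\alpha$.

By (2.6), there is $\delta>0$ such that $p_\ell\ge c_1\alpha^{-1/2}$ on $Z$ whenever $\exp(-\delta/\alpha)\le\ell\le1$. For these $\ell$, (2.7) and Lemma 2.3(iv) give
$$\theta(z,\ell)\ge c,\qquad\lambda(Z\cap Q_\ell(z))\le C\sqrt\alpha\,\ell^n\qquad(z\in Z).$$
Consequently, a maximal $\ell$-separated subset of $Z$ has at least $c\ell^{-n}$ points.

**Step 2.** We select a scale and a center.

Let $E_2\subset\{t<-1\}$ be a compact neighborhood of $\bar E_1$. Let $\beta$ be the restriction of $e+\alpha^{-1/2}\lambda$ to $E_2$. Its mass is bounded. Define
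$$W_l(z)=\sum_{i\ge0}2^{-|i-l|}\big(\theta(z,2^{-i})-\theta(z,2^{-i-1})\big).$$
Then $\sum_lW_l\le3$. So there is an integer $l\in[\delta/(2\alpha),\delta/\alpha]$ with $\int W_l\,d\beta\le C\alpha$. Put $\ell=2^{-l}$, and note that $\ell\to0$.

The sum of $(1+d(\bar z,\cdot)/\ell)^{-n-3}$ over an $\ell$-separated set of points $\bar z$ is bounded. By Step 1, some $\bar z\in Z$ therefore satisfies
$$\int\big(1+\alpha^{-1}W_l\big)\big(1+d(\bar z,\cdot)/\ell\big)^{-n-3}d\beta\le C\ell^n .$$

Set $N=N_k=1/\alpha$ and
$$v_k(x,t)=\sqrt N\,u(\bar x+\ell x,\bar t+\ell^2t).$$
Rescale $\phi$ and $F$ accordingly. Denote the rescaled objects by $\phi_k,F_k,e_k,\theta_k,\mu_k,\lambda_k$, and put $\nu_k=e_k/N$. The triple associated with $v_k/\sqrt N$ is normalized, and $\theta_k(0,1)\ge cN$. For every compact $E$ and every $\rho\in(0,1)$, we have for large $k$
$$\lambda_k(E)\le C_E,\qquad\int_E\big(\theta_k(z,1/\rho)-\theta_k(z,\rho)\big)\,d(\nu_k+\lambda_k)(z)\le C_E/\rho . \tag{3.5}$$

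Let $\nu_k\rightharpoonup\nu$. By Lemmas 2.2 and 2.3,
$$\nu(B_r(x)\times J)\le Cr^{n-2}|J|,\qquad\int_{\mathbb R^n\times J}sG_0\,d\nu\ge c|J|, \tag{3.6}$$
the second inequality holding for bounded intervals $J\subset(-\infty,-1)$.

**Step 3.** We show that the energy concentrates on a fixed plane of codimension two.

By (3.6), $\nu$ vanishes on affine subspaces of $\mathbb R^{n+1}$ of dimension at most $n-2$. Its support therefore contains $n$ affinely independent points whose times lie in $(-2,-1)$ and differ by less than $1/10$. By (3.5), small neighborhoods of these points contain points $z_i=z_i^k$, $0\le i\le n-1$, which have affinely independent limits and satisfy
$$\theta_k(z_i,2)-\theta_k(z_i,1/2)\le C .$$

Put $I=(-5,-3)$ and $U=\mathbb R^n\times I$. By (2.3),
$$\int_UG_{z_i}\big(|Y_{z_i}v_k|^2dz+dF_k\big)\le C .$$
The operators
$$Y_{z_0}-Y_{z_i}=(x_i-x_0)\cdot\nabla+2(t_i-t_0)\partial_t \tag{3.7}$$
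are derivatives in $n-1$ uniformly independent directions. Their span contains $n-2$ orthonormal spatial directions. After rigid motions of $x$, which we may assume to converge, these are the directions of $x'$, and $x_0''=0$. This only moves the center of the Gaussian in (3.6). Now $|\nabla'v_k|\le C\sum_i|Y_{z_i}v_k|$, so
$$\int_U|\nabla'v_k|^2\exp(-|x|^2)\le C\int_U|\nabla'v_k|^2\min_iG_{z_i}\le C . \tag{3.8}$$

Since the times $t_i$ are close, $(1+|x|^2)\Gamma_{z_i}\le C\min_lG_{z_l}$ on $U$. Lemma 2.4 shows that the measures $|x''-x_i''|^2e_k$ are locally bounded in $U$. As $\nu(U)>0$, it follows that $|x_i''|\le CN^{-1/2}$.

The limits of the $z_i$ thus lie in $\{x''=0\}$. Being affinely independent, they do not all have the same time. By (3.7), $\partial_tv_k$ is bounded in $L^2_{\rm loc}(U)$. We have proved that
$$\big(|\nabla'v_k|^2+|\partial_tv_k|^2\big)dz+F_k+|x''|^2e_k\quad\text{is locally bounded in }U. \tag{3.9}$$

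In $U$, the measure $\nu$ is therefore carried by $S=\{x''=0\}\cap U$. Use (L2) with $X=(X',0)$ and divide by $N$. By (3.9), $\nabla'\nu=0$. Together with (3.6), this gives
$$\nu=\vartheta(t)\,dx'dt\ \text{ on }S,\qquad c\le\vartheta\le C . \tag{3.10}$$

**Step 4.** We show that the limit of $\lambda_k$ is nonzero and carried by $S$, and that $\nabla v_k$ converges strongly away from $S$.

The set $U\setminus S$ is connected. By (3.9), after subtracting constants, $v_k$ and $\phi_k$ are bounded in $H^1_{\rm loc}(U\setminus S)$. For compactly supported $w$ we have
$$\int_{\mathbb R^2}|w|^2\le\int_{\mathbb R^2}|x''|^2|\nabla''w|^2 ,$$
so $v_k$ and $\phi_k$ are also bounded in $L^2_{\rm loc}(U)$. From now on, $v,\phi,\mu,\lambda,F$ denote the weak limits in $U$ of $v_k,\phi_k,\mu_k,\lambda_k,F_k$.

Apply Lemma 2.3 to $v_k/\sqrt N$. For compact $E\subset U$ and small $\rho$,
$$|v_k(z)|\le CN\big(\theta_k(z,\rho)/N\big)^{1/4}+C_{E,\rho}\sqrt N\qquad(z\in E). \tag{3.11}$$
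In particular $|v_k|\le C_EN$. Choose $0\le\chi\in C_c^\infty(U)$ with $\int\chi\,d\nu>0$. Then (2.2) and (3.9) give $cN\le C+CN\lambda_k(\operatorname{spt}\chi)$. Hence
$$\lambda(U)>0. \tag{3.12}$$

Now let $E\subset U\setminus S$ be compact. For each small $\rho$, uniformly in $z=(x,t)\in E$,
$$\int_{\rho^2<s<4\rho^2}G_z\,d\nu_k\longrightarrow\int_{\rho^2}^{4\rho^2}\vartheta(t-s)\exp\Big(-\frac{|x''|^2}{4s}\Big)\frac{ds}{4\pi s}.$$
For fixed $\rho$, the right side has a positive lower bound on $E$. It tends to zero uniformly on $E$ as $\rho\to0$. By (2.5),
$$\liminf_k\inf_E\frac{\theta_k(\cdot,1)}N>0,\qquad\lim_{\rho\to0}\limsup_k\sup_E\frac{\theta_k(\cdot,\rho)}N=0 .$$
Using (3.5) with one fixed small $\rho$, we find $\lambda_k(E)\le C_E/N$. On the other hand, (3.11) gives $\sup_E|v_k|=o(N)$. Thus $\int_E|v_k|\,d\lambda_k\to0$.

It follows that $\mu$ and $\lambda$ are carried by $S$, and that $v$ and $\phi$ are caloric in $U\setminus S$. Applying (2.2) to $v_k-v$ gives
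$$\nabla v_k\to\nabla v\quad\text{in }L^2_{\rm loc}(U\setminus S). \tag{3.13}$$

Let $(r,\omega)$ be polar coordinates in $x''$. Locally, $v$ is the sum of a smooth map and the heat potential of a measure on $S$. This potential does not depend on $\omega$. Hence
$$r^{-1}\partial_\omega v\ \text{ is locally bounded in }U. \tag{3.14}$$
Also, (L1) passes to the limit and gives $|\partial_r\phi|\le\Lambda|\partial_rv|$ in $U\setminus S$.

**Step 5.** We show that, at transversal scale $N^{-1/2}$, the concentrated energy lies on a single graph.

Put $h_k=\sqrt N\,x''$. By (3.9), the measures $|h_k|^2\nu_k$ are locally bounded in $U$. By Cauchy–Schwarz, there are $h\in L^2_{\rm loc}(S;\mathbb R^2)$ and a measure $\tau\ge0$ such that
$$h_k\nu_k\rightharpoonup h\nu,\qquad|h_k|^2\nu_k\rightharpoonup|h|^2\nu+\tau .$$
We claim that
$$\tau(S)=0,\qquad\nabla'h\in L^2_{\rm loc}(S). \tag{3.15}$$

Fix $0\le\chi\in C_c(U)$. Apply Lemma 2.4 with center $z$ on the strip $\rho^2<s<4\rho^2$, and integrate with respect to $\chi(z)\,d\nu_k(z)$. For small $\rho$ and large $k$, the terms containing $Y_zv_k$ and $F_k$ contribute at most $C\rho^2\cdot\rho^{-1}$, by (2.3) and (3.5). In the term containing $|\nabla'v_k|^2$, integrate first over the center. Lemma 2.3(i) bounds the resulting weight by $C\rho^2\exp(-|x|^2)$, so (3.8) applies. The integrated right side is therefore at most $C\rho$.

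Let $\chi_{z,\rho}$ be the parabolic dilation by $\rho$, centered at $z$, of a fixed nonzero continuous function with values in $[0,1]$ and support in $B_1\times(-4,-1)$. The estimate just proved gives
$$\rho^{-n}\int\chi(z)\Big(\min_{y\in\mathbb R^2}\int\chi_{z,\rho}|h_k-y|^2d\nu_k\Big)d\nu_k(z)\le C\rho .$$
Along centers converging to $z\in S$, the minimum converges to
$$\int\chi_{z,\rho}\,d\tau+\min_{y\in\mathbb R^2}\int\chi_{z,\rho}|h-y|^2d\nu .$$
Consequently
$$\rho^{-n}\int\chi(z)\Big(\int\chi_{z,\rho}\,d\tau\Big)d\nu(z)\le C\rho .$$
By Fubini's theorem and (3.10), the left side is at least $c\,\tau(E)$ when $E\subset S$ is compact, $\chi=1$ near $E$, and $\rho$ is small. This proves $\tau(S)=0$.

Next, use (L2) with $X=(x_iX',0)$, where $i\in\{n-1,n\}$ and $X'$ is smooth and supported in a compact set $E\subset U$. By (3.9),
$$\int x_i\operatorname{div}'X'\,de_k=\int(X'\cdot\nabla'v_k)\cdot\partial_iv_k\,dz+O(1).$$
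Dividing by $\sqrt N$ and using Cauchy–Schwarz gives
$$\Big|\int h\,\operatorname{div}'X'\,d\nu\Big|\le C_E\Big(\int|X'|^2d\nu\Big)^{1/2}.$$
Since $\vartheta$ depends only on $t$, this completes the proof of (3.15).

**Step 6.** We use a transversal dilation to show that $\lambda=0$.

Let $\eta$ be smooth and nonincreasing, equal to $1$ on $[0,1]$ and to $0$ on $[2,\infty)$. For $\chi=\chi(x',t)\in C_c^\infty(S)$ with $0\le\chi\le1$, define
$$\mathcal R(\chi)=\limsup_{\sigma\to0}\int\chi\,|\eta'(r/\sigma)|\,|\partial_rv|^2dz .$$
Let $\kappa$ be the weak limit of $(|\nabla'v_k|^2+|\partial_tv_k|^2)dz$. Let $f(x',t)=f_0(t)+Dx'$, where $f_0$ is smooth and $D$ is a constant $2\times(n-2)$ matrix. With $E=\operatorname{spt}\chi\subset S$, we claim that
$$\mathcal R(\chi)\le C(1+\|\nabla'\chi\|_\infty)\big(\kappa(E)+|D|^2\nu(E)\big)^{1/2}\Big(\int_E|h-f|^2d\nu\Big)^{1/2}. \tag{3.16}$$

Let $q_k(x,t)$ be $x$ minus its orthogonal projection onto the plane $\{x''=f(x',t)/\sqrt N\}$. Then $P_k=\nabla q_k$ is a constant orthogonal projection of rank two. Moreover,
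$$|q_k|^2e_k\le|h_k-f|^2\nu_k,\qquad|q_k\cdot\nabla\chi|\le N^{-1/2}|D||q_k||\nabla'\chi| .$$

Use (L2) with $X=\chi\,\eta(|q_k|/\sigma)\,q_k$. Differentiating the last factor produces
$$\int\chi\eta\,\big(2\,de_k-|P_k\nabla v_k|^2dz\big),$$
which is nonnegative. We discard it. Writing $\hat q_k=q_k/|q_k|$, we obtain
$$\begin{aligned}&\int\chi|\eta'|\frac{|q_k|}\sigma\big(|\hat q_k\cdot\nabla v_k|^2dz-de_k\big)\\&\quad\le\int\eta|q_k||\nabla v_k|\big(\chi|\partial_tv_k|+|\nabla'\chi||\nabla'v_k|\big)dz+\frac{|D|}{\sqrt N}\int\eta|q_k||\nabla'\chi|\,de_k .\end{aligned}$$

Let $k\to\infty$ and then $\sigma\to0$. By Cauchy–Schwarz and $\tau(S)=0$, the upper limit of the right side is bounded by the right side of (3.16). By (3.13), the left side tends, as $k\to\infty$, to
$$\int\chi|\eta'|\frac r\sigma\Big(\tfrac12\big(|\partial_rv|^2-|\nabla'v|^2-r^{-2}|\partial_\omega v|^2\big)dz-dF\Big).$$
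By (3.9) and (3.14), the three negative terms are locally finite measures on $U$. Their integrals over $\sigma\le r\le2\sigma$ tend to zero with $\sigma$. This proves (3.16).

Now test $\lambda=\Delta\phi-\phi_t$ with $\tilde\chi\chi\,\eta(r/\sigma)$, where $\tilde\chi\in C_c^\infty(S)$. Since $\phi\in L^2_{\rm loc}(U)$,
$$\int\tilde\chi\chi\,d\lambda=\frac1\sigma\int\tilde\chi\chi\,|\eta'(r/\sigma)|\,\partial_r\phi\,dz+o(1)\qquad(\sigma\to0).$$
The left side is therefore bounded in absolute value by $C\|\tilde\chi\|_{L^2(S)}\mathcal R(\chi)^{1/2}$. By (3.16), $\mathcal R(\chi)$ is finite. Thus $\lambda=\lambda_0\,dx'dt$, with
$$\int_S\chi^2\lambda_0^2\,dx'dt\le C\,\mathcal R(\chi). \tag{3.17}$$

Let $Q'_\rho$ denote the parabolic ball in $S$ centered at a given point. Its Lebesgue measure is a constant times $\rho^n$. Almost every point of $S$ is a Lebesgue point of $\lambda_0$, is a Lebesgue point of $\nabla'h$ in the $L^2$ sense, and satisfies $\kappa(Q'_\rho)=O(\rho^n)$. Fix such a point, and let $D$ be the value of $\nabla'h$ there.

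Apply Poincaré's inequality on each time slice, and approximate the slice means of $h-Dx'$ by a smooth function $f_0$. For every small $\rho$, this gives a map $f$ as above such that
$$\int_{Q'_{2\rho}}|h-f|^2d\nu=o(\rho^{n+2}).$$
Choose $\chi=1$ on $Q'_\rho$, supported in $Q'_{2\rho}$, with $|\nabla'\chi|\le C/\rho$. By (3.16) and (3.17), $\int_{Q'_\rho}\lambda_0^2=o(\rho^n)$. Hence $\lambda_0=0$ a.e., which contradicts (3.12). $\square$

**Theorem 3.2.** *Let $a=a(x)$ be symmetric, with $L^{-1}I\le a\le LI$ and $\operatorname{Lip}a\le L$. Let $0\le F\in C^1(\mathbb R^m)$. Suppose that $u\in W^{2,1}_2(Q_2;\mathbb R^m)$ is bounded, has bounded gradient, and satisfies*
$$u_t+Au+\nabla F(u)=g,\qquad|g|\le M+L|\nabla u| .$$
*Assume that there is a convex $\Lambda$-Lipschitz function $\Phi\in C^2(\mathbb R^m)$ such that*
$$\nabla\Phi\cdot\nabla F\ge|\nabla F|\quad\text{on the range of }u. \tag{3.18}$$
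*Put $e=\frac12a\nabla u\cdot\nabla u+F(u)$. Then, with $\alpha$ from Theorem 3.1,*
$$[u]_{C^\alpha(Q_1)}^2\le C(n,m,\Lambda,L)\Big(\int_{Q_2}e+M^2\Big).$$

*Proof.* Multiplying the equation by $u_t$ and by $\partial_iu$ gives
$$\begin{aligned}\partial_te+|u_t|^2&=\operatorname{div}(u_t\cdot a\nabla u)+g\cdot u_t,\\ \partial_ie-\operatorname{div}(\partial_iu\cdot a\nabla u)&=(g-u_t)\cdot\partial_iu+\tfrac12(\partial_ia)\nabla u\cdot\nabla u .\end{aligned} \tag{3.19}$$
The first identity yields (2.4), with the additional term $CM^2r^{n+2}$. Let $\delta(z)$ be the distance from $z$ to the complement of $Q_2$. By Poincaré's inequality and Campanato's criterion, it suffices to bound the finite quantity
$$\mathcal M=\sup\Big\{\Big(\frac{\delta(z)}r\Big)^{n+2\alpha}\int_{Q_r(z)}e\ :\ z\in Q_2,\ 0<r\le\frac{\delta(z)}2\Big\}$$
by $C(\int_{Q_2}e+M^2)$.

Suppose that the ratio of these two quantities tends to infinity along a sequence. Choose $(z_k,r_k)$ realizing at least half of $\mathcal M_k$. Then $r_k/\delta(z_k)\to0$. Define
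$$H_k^2=r_k^{-n}\int_{Q_{r_k}(z_k)}e_k,\qquad v_k(x,t)=\frac{u_k(x_k+r_kx,t_k+r_k^2t)-u_k(z_k)}{H_k}.$$
Obtain $\phi_k$ from $\Phi_k(u_k)$ by the same rescaling.

The rescaled energy has mass $1$ on $Q_1$. It has mass at most $Cr^{n+2\alpha}$ on every cylinder of radius $r$, within regions that exhaust $\mathbb R^{n+1}$. Since $H_k^2\ge c\,\mathcal M_kr_k^{2\alpha}$, the rescaled right sides $\tilde g_k$ tend to zero in $L^2_{\rm loc}$. The rescaled coefficients tend to a constant matrix, and their Lipschitz constants tend to zero.

Thus $v_k$ and $\phi_k$ are locally bounded in $H^1$ and in $C^\alpha$. A subsequence converges locally uniformly, to $v$ and $\phi$. Let $A_k$ be the rescaled operator. The convexity of $\Phi_k$ and (3.18) give
$$|\partial_tv_k+A_kv_k|\le-(\partial_t\phi_k+A_k\phi_k)+(1+\Lambda)|\tilde g_k| .$$
Integration against cutoffs shows that the left side is bounded in $L^1_{\rm loc}$. Testing with a cutoff times $v_k-v$ then gives $\nabla v_k\to\nabla v$ in $L^2_{\rm loc}$.

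The rescaled potential energies converge to a nonnegative measure. We may now pass to the limit in (3.19), using lower semicontinuity for $|\partial_tv_k|^2$. After a linear change of $x$, the limit is a $(\Lambda,\alpha)$-triple with nonzero energy. This contradicts Theorem 3.1. $\square$

**Theorem 3.3.** *Assume* [H$_a$], [H$_b$], [H$_j$] *and* [H$_K$]. *There is $\alpha>0$, depending only on $n$ and $K$, with the following properties.*

(i) *For every $u_0\in H^1(\Omega;\mathbb R^m)$ with values in $K$, problem (3.1)–(3.2) has a solution $u\in C^\alpha_{\rm loc}(\Omega_T)$.*

(ii) *If $b$ is independent of $t$, the stationary problem has a solution $u\in V\cap C^\alpha_{\rm loc}(\Omega)$. In particular, $u$ solves (3.3).*

*Proof.* We treat both problems together, regarding stationary maps as independent of time.

**Step 1.** We solve the penalized problem.

Let $K\subset B_R(0)$. Let $\gamma$ be a smooth cutoff equal to $1$ on $B_R(0)$ and to $0$ outside $B_{R+1}(0)$. With mollifications $j_\varepsilon,\psi_\varepsilon$ of $j,\psi$, consider
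$$u_t+Au+\nabla F_\varepsilon(u)=g_\varepsilon:=\gamma(u)\big(b(x,t,u,\nabla u)-\nabla j_\varepsilon(u)-\nabla\psi_\varepsilon(u)\big), \tag{3.20}$$
under the prescribed initial and boundary conditions. We have $|g_\varepsilon|\le C(1+|\nabla u|)$, uniformly in $\varepsilon$.

The lower order terms have at most linear growth, so the evolution problem has a solution $u_\varepsilon$ by the Leray–Schauder theorem. The stationary operator is bounded and pseudomonotone, and it is coercive by Lemma 2.1(iii). It is therefore onto [24].

Testing with $(1-(R+1)/|u_\varepsilon|)_+u_\varepsilon$ and using Lemma 2.1(i) gives $|u_\varepsilon|\le R+1$. Interior linear estimates then give $u_\varepsilon\in W^{2,1}_{q,\rm loc}$ for every $q<\infty$.

In the evolution case, test with $\partial_tu_\varepsilon$ and use $F_\varepsilon(u_0)=0$ and Gronwall's inequality. In the stationary case, test with $u_\varepsilon$ and use Lemma 2.1(iii). In both cases,
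$$\sup_t\int_\Omega\big(|\nabla u_\varepsilon|^2+F_\varepsilon(u_\varepsilon)\big)+\int_{\Omega_T}|\partial_tu_\varepsilon|^2\le C. \tag{3.21}$$
Along a sequence $\varepsilon\to0$, the maps $u_\varepsilon$ converge weakly in $H^1$ and a.e. to a map $u$. This map takes values in $K$ and satisfies the initial and boundary conditions.

**Step 2.** We obtain uniform Hölder bounds.

By Lemma 2.1(iii), condition (3.18) holds on $\bar B_{R+1}(0)$ with
$$\Phi(y)=\Lambda\sqrt{1+|y|^2},\qquad\Lambda=2\rho_0^{-1}\sqrt{1+(R+1)^2}.$$
Theorem 3.2 and (3.21) show that $u_\varepsilon$ is bounded in $C^\alpha_{\rm loc}$.

**Step 3.** We pass to the limit. This step applies on any open set where the sequence is bounded in $C^\alpha_{\rm loc}$.

Fix $z_0$ in that set and $w\in\operatorname{int}T_K(u(z_0))$. By uniform convergence and Lemma 2.1(ii),
$$w\cdot\nabla F_\varepsilon(u_\varepsilon)\le-\delta|\nabla F_\varepsilon(u_\varepsilon)| \tag{3.22}$$
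near $z_0$, for small $\varepsilon$. Testing (3.20) with a cutoff times $w$ bounds $\nabla F_\varepsilon(u_\varepsilon)$ in $L^1_{\rm loc}$. Let $\mu$ be a weak limit.

By (3.22), $w\cdot\mu\le0$ near $z_0$. If $z_0$ is a Lebesgue point of $d\mu/d|\mu|$ with respect to $|\mu|$, it follows that $w\cdot\frac{d\mu}{d|\mu|}(z_0)\le0$ for every such $w$. These vectors are dense in $T_K(u(z_0))$. This proves the last line of (3.1).

Testing (3.20) with a cutoff times $u_\varepsilon-u$ gives $\nabla u_\varepsilon\to\nabla u$ in $L^2_{\rm loc}$, so the term $b$ converges. The upper semicontinuity of $\partial j$ and $\partial\psi$, together with Mazur's lemma, places the weak limits of $\nabla j_\varepsilon(u_\varepsilon)$ and $\nabla\psi_\varepsilon(u_\varepsilon)$ in $\partial j(u)$ and $\partial\psi(u)$. Thus (3.1) holds. $\square$

For the evolution problem, star-shapedness can be dropped if a singular set is allowed.

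**Theorem 3.4.** *Let $A=-\Delta$, assume* [H$_b$] *and* [H$_j$], *and let $K$ be compact and epi-Lipschitz. For every $u_0\in H^1(\Omega;\mathbb R^m)$ with values in $K$, problem (3.1)–(3.2) has a solution. There are $\alpha=\alpha(n,K)>0$ and a relatively closed set $\Sigma\subset\Omega_T$ such that*
$$u\in C^\alpha_{\rm loc}(\Omega_T\setminus\Sigma),\qquad\mathcal P^n(\Sigma)<\infty,\qquad|\mu|(\Sigma)=0 .$$

*Proof.* The evolution part of Step 1 above did not use star-shapedness. We keep $u_\varepsilon$, $u$ and (3.21).

**Step 1.** We derive a Hölder bound from small oscillation.

By Lemma 2.1(ii) and compactness, there are $\delta>0$ and $\Lambda$ with the following property. On every ball $B_{3\delta}(y)$ with $y\in K$, condition (3.18) holds for small $\varepsilon$ with a linear $\Lambda$-Lipschitz function $\Phi$.

Suppose that $\operatorname{osc}_{Q_r(z)}u_\varepsilon\le\delta$, with $r\le1$. Put $E=r^{-n}\int_{Q_r(z)}e_\varepsilon$, where $e_\varepsilon$ is the energy density. We claim that
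$$r^\alpha[u_\varepsilon]_{C^\alpha(Q_{r/2}(z))}\le C(E^{1/2}+E+r^2). \tag{3.23}$$
If $d_K(u_\varepsilon)<2\delta$ somewhere in the cylinder, this follows from Theorem 3.2. Otherwise, $F_\varepsilon(u_\varepsilon)\ge\delta^2/\varepsilon$ and $|\nabla F_\varepsilon(u_\varepsilon)|\le C/\varepsilon$ throughout the cylinder. Hence $r^2|\nabla F_\varepsilon(u_\varepsilon)|\le CE$. We then move the penalty force to the right side and use Theorem 3.2 with $F=0$.

**Step 2.** We show that small energy implies small oscillation.

Rescale a small cylinder $Q_{8r}(z_0)\subset\Omega_T$ to $Q_8$, and omit $\varepsilon$. Then $|g|\le M+|\nabla u|$ with $M\le Cr^2$. Let $E_0=\int_{Q_8}e$.

Take a spatial cutoff $\chi$ equal to $1$ on $B_3$ and supported in $B_4$. For $z\in Q_2$, set $\Theta(s)=s\int_{\mathbb R^n}\chi^2eG_z\,dx$. Repeat the computation of Lemma 2.2, using (3.19). The Gaussian and its derivatives are bounded on $\operatorname{spt}\nabla\chi$. The term containing $g$ is absorbed into the square, at the cost of $\frac s4\int\chi^2|g|^2G_z$. For $0<s<1$, this gives
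$$\Theta'(s)\ge-C(\Theta(s)+M^2)-C\int_{B_4}(e+|u_t|^2)\,dx .$$
Gronwall's inequality and the local bound for $u_t$ give $\Theta(s)\le C(E_0+M^2)$ for $s\le1/2$. Therefore
$$\rho^{-n}\int_{Q_\rho(z)}e\le C(E_0+M^2)\qquad(z\in Q_1,\ \rho\le1/4). \tag{3.24}$$

Let $d_1(z)$ be the distance from $z$ to the complement of $Q_1$. Let $\sigma$ be the largest number in $(0,1/4]$ such that $u$ has oscillation at most $\delta$ on every $Q_{\sigma d_1(z)}(z)$, $z\in Q_1$. It exists by uniform continuity.

By (3.23) and (3.24), the oscillation on each $Q_{\sigma d_1(z)/2}(z)$ is arbitrarily small if $E_0+M$ is small. Any two points of $Q_{2\sigma d_1(z)}(z)$ are joined by a chain of at most $C(n)$ such cylinders. So the oscillation on $Q_{2\sigma d_1(z)}(z)$ is at most $\delta$ if $E_0+M$ is small enough. This forces $\sigma=1/4$, and (3.23) gives a uniform Hölder bound on $Q_{1/8}$.

**Step 3.** We pass to the limit and remove the singular set.

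Let $e_\varepsilon\,dz\rightharpoonup e_*$. Let $\Sigma$ consist of the points having no neighborhood on which the sequence is bounded in $C^\alpha$. This set is relatively closed. By Step 2, $e_*(\bar Q_r(z))\ge cr^n$ for $z\in\Sigma$ and small $r$. A Vitali covering gives $\mathcal P^n(\Sigma)<\infty$. Step 3 of Theorem 3.3 proves (3.1) on $\Omega_T\setminus\Sigma$.

Cover a compact part of $\Sigma$ by finitely many cylinders with arbitrarily small radii $r_i$ and $\sum r_i^n\le C$. The associated cutoffs $\chi_l$ vanish near that part of $\Sigma$ and tend to $1$ off $\Sigma$. Their spatial gradients are bounded in $L^2$ and are supported on sets whose measure tends to zero. Hence $\nabla\chi_l\rightharpoonup0$ in $L^2$.

By (2.1) and a partition of unity, there is a smooth field $\mathbf n$ such that $\mathbf n(y)\cdot\xi\ge c|\xi|$ for $y\in K$ and $\xi\in N_K(y)$. Test the equation with $\chi\chi_l\,\mathbf n(u)$, where $0\le\chi\in C_c^\infty(\Omega_T)$. Fatou's lemma gives $\int\chi\,d|\mu|<\infty$.

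Extend $\mu$ by zero to $\Sigma$. Testing with $\chi_lw$, where $w\in C_c^\infty(\Omega_T;\mathbb R^m)$, and letting $l\to\infty$ proves (3.1) on all of $\Omega_T$. $\square$

**Remark 3.1.** The exponent in Theorem 3.1 must depend on $\Lambda$. In polar coordinates on $\mathbb R^2$, let
$$u=r^\alpha\big(\alpha\cos\omega,\ \alpha\sin\omega,\ \sqrt{1-\alpha^2}\big).$$
This map is conformal, and $|\Delta u|=\alpha^{-1}\Delta u^3$. Hence $(u,u^3/\alpha,0)$ is a nontrivial $(1/\alpha,\alpha)$-triple. It solves $\Delta u\in N_K(u)$, where $K$ is the complement of an open circular cone of half-angle $\arcsin\alpha$.

**Remark 3.2.** Compared with [1], the admissible set here has empty interior, and no growth or smallness condition is imposed on $j$. In exchange, the principal part is scalar, linear and symmetric, and the penalty parameter tends to zero. Regularity is asserted only in the interior, and only for the solutions constructed. Uniqueness is not claimed.

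## 4. A NONCONVEX SEMIPERMEABILITY PROBLEM WITH SEVERAL SPECIES

Consider $m\ge2$ species that diffuse in the same medium. Let $u_i\in[-1,1]$ be their concentrations, measured from a reference state. Species $i$ is transported by a velocity $V_i\in L^\infty(\Omega;\mathbb R^n)$ and supplied at a rate $f_i\in L^\infty(\Omega)$. A locally Lipschitz superpotential $j$ describes interior semipermeability. An additional sink prevents all the species from exceeding a threshold $\kappa\in(0,1)$ at the same point. The admissible values are
$$K=\{y\in[-1,1]^m:\ \min_iy_i\le\kappa\}.$$
This set has reentrant corners.

**Problem $(\mathscr P)$.** Find $u\in V\cap C(\Omega;K)$, a bounded selection $\zeta\in\partial j(u)$, and signed Radon measures $\mu_i$ such that
$$-\operatorname{div}(a\nabla u_i)+V_i\cdot\nabla u_i+\zeta_i+\mu_i=f_i\quad\text{in }\Omega,\qquad i=1,\dots,m.$$
Here $\mu_i^-$ is carried by $\{u_i=-1\}$, and $\mu_i^+$ is carried by $\{u_i=1\}\cup\{u_i=\kappa=\min_lu_l\}$.

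**Theorem 4.1.** *Under* [H$_a$], *problem $(\mathscr P)$ has a locally Hölder continuous solution. So does its evolution version (3.1)–(3.2), for every $u_0\in H^1(\Omega;\mathbb R^m)$ with values in $K$.*

*Proof.* The set $K$ is a union of $m$ boxes, each containing $\bar B_\kappa(0)$. Thus [H$_K$] holds. Apply Theorem 3.3 with $\psi=0$ and $b_i=f_i-V_i\cdot\nabla u_i$.

Let $\mathbf e_i$ be the coordinate vectors. We have $-\mathbf e_i\in T_K(y)$ whenever $y_i>-1$. We also have $\mathbf e_i\in T_K(y)$ unless $y_i=1$ or $y_i=\kappa=\min_ly_l$. The last line of (3.1) now gives the conditions on $\mu_i^\pm$. $\square$
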